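\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ON-OFF Privacy with Bounded Leakage:\\ The Exact Rate Region for Two Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ON-OFF privacy, a user with Markov requests downloads the newest message of one of $N$ sources at each time. After privacy is switched OFF, the queries must continue to protect the earlier requests. The optimal rates are known for two sources and perfect privacy. We extend this theorem to queries that may leak a bounded amount. For every two-state chain and every leakage constraint closed under post-processing and limits, we determine the rate region exactly. Under $(\eps,\delta)$-differential privacy, its first $T$ coordinates are described by a linear program of size $O(T)$, and it has a closed form if the chain is symmetric or $\eps=0$. In contrast with perfect privacy, there may be no scheme that is optimal at all times. For $N$ sources and a symmetric chain with nonnegative correlation, we find the best $(\eps,\delta)$-private rate at each single time and, for $\delta\le1/2$, the least total download overhead up to a universal constant factor.
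\end{abstract}

\section{Introduction}

\subsection{Motivation}

A user who leaves a private browsing mode still has something to protect. The next requests are correlated with the private ones, so sending them in the clear exposes the past. Naim, Ye and El Rouayheb \cite{NYE} formalized this as the ON-OFF privacy problem. They considered two sources, with requests that switch between them with probabilities $\alpha$ and $\beta$. Their main theorem says that, if privacy is last ON at time $0$, the achievable download rates are exactly those with
\begin{equation}
\label{eq:known}
R_t\le\frac{1}{1+|1-\alpha-\beta|^t},\qquad t\ge1.
\end{equation}

This theorem requires the queries to be independent of the private requests. Privacy is more often specified by a leakage budget, as in differential privacy \cite{Dwork}, and \eqref{eq:known} is then one endpoint of a trade-off. Away from this endpoint, the user must also decide when to spend the budget. Leakage spent early lowers the next downloads, but its benefit fades as the chain forgets its past. Leakage saved for later can remove the overhead altogether. We determine this trade-off.

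\subsection{Example}
\label{sec:example}

Let the requests $X_t\in\{A,B\}$ switch with probability $\alpha=\beta=0.2$. Perfect privacy allows $(R_1,R_2)=(1/1.6,\,1/1.36)$. Suppose now that a sequence of queries may be at most twice as likely under one value of $X_0$ as under the other.

An \emph{eager} user draws the query $Q_t$ from Table~\ref{tab:example} as long as all earlier queries were $AB$, meaning both messages. After that, the user asks directly for $X_t$. The probabilities of $Q_1=A,B,AB$ are $(0.4,0.2,0.4)$ if $X_0=A$ and $(0.2,0.4,0.4)$ if $X_0=B$. The query $AB$ is sent only when $X_t=X_0$, so the same calculation applies at the next step. The rates are $(1/1.4,\,1/1.16)$.

\begin{table}[t]
\centering
\normalsize
\begin{tabular}{cc|ccc}
$X_0$&$X_t$&$Q_t=A$&$Q_t=B$&$Q_t=AB$\\
\midrule
$A$&$A$&$0.5$&$0$&$0.5$\\
$A$&$B$&$0$&$1$&$0$\\
$B$&$A$&$1$&$0$&$0$\\
$B$&$B$&$0$&$0.5$&$0.5$
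\end{tabular}
\caption{Query probabilities of the eager user when all earlier queries were $AB$.}
\label{tab:example}
\end{table}

A \emph{patient} user sends $Q_1=AB$. At $t=2$, this user asks directly for $X_2$ with probability $1$ if $X_2\ne X_0$, and with probability $16/17$ otherwise. The probabilities of $Q_2=A,B,AB$ are $(0.64,0.32,0.04)$ or $(0.32,0.64,0.04)$. The rates are $(1/2,\,1/1.04)$.

Neither user does better at both times. Theorem~\ref{thm:closed} shows that time sharing between them gives every optimal pair $(R_1,R_2)$.

\subsection{Setup \& Contributions}

We keep the model of \cite{NYE} and relax the privacy constraint on the queries sent while privacy is OFF. For two sources we prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the exact rate region for every chain and every leakage constraint closed under post-processing and limits.
\item Theorem~\ref{thm:closed} puts the $(\eps,\delta)$-private region in closed form when $\alpha=\beta$ or $\eps=0$. The case $\eps=\delta=0$ is \eqref{eq:known}.
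\item Theorem~\ref{thm:total} shows that, for $0<\alpha+\beta\le1$, a one-parameter family of schemes minimizes the total overhead under all the constraints above.
\end{itemize}
For $N$ sources and $(\eps,\delta)$-privacy, Theorem~\ref{thm:single} gives the best rate at each single time for symmetric chains with nonnegative correlation. Theorem~\ref{thm:sqrt} gives the order of the total overhead when $\delta\le1/2$ and the switching probabilities are comparable and at most $1/N$.

For asymmetric two-state chains with $\eps>0$, our exact description is a linear program, and the closed form gives only bounds. For $N>2$ we do not determine the whole region.

\subsection{Related Work}

The closest results are \eqref{eq:known} and its extension in \cite{YNE-IT}, which gives inner and outer bounds for $N$ sources and any privacy mode. These bounds meet for $N=2$. Future requests are protected in \cite{YNE-ITW,YNE-TIFS}, and several servers are used in \cite{YE}. All these papers require perfect privacy. Single-server retrieval of one message has been studied with leakage \cite{Lin} and with a hidden attribute \cite{Samy}.

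With two sources, the query $AB$ acts as an erasure of $X_t$, which connects the problem to data redaction. Perfectly private redaction is studied in \cite{YCE,YLPE}. In particular, \cite{YLPE} shows that it is optimal to erase up to a stopping time, and observes that only this time and the state at this time matter for privacy. Theorem~\ref{thm:main} carries that idea over to nonzero leakage. Ma{\ss}ny \emph{et al.} \cite{MBYE} study differentially private redaction of a binary Markov chain by mechanisms that see one record at a time; see also \cite{MBYE2,SWC} on privacy under correlation. Our user may use the entire history, and our converses cover every such scheme.

We borrow three further tools: the comparison of binary experiments \cite{Blackwell}, the counting of exits from a state for stopping rules \cite{LW}, and the subset selection mechanism \cite{Wang,YB}.

\section{Problem Formulation and Notations}
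\label{sec:formulation}

A server holds $N\ge2$ sources, indexed by $\cN$. At time $t$, source $x$ produces a fresh uniform $L$-bit message $W_{x,t}$, and the user wants $W_{X_t,t}$. The requests form a Markov chain with a known transition matrix $M$, and every value of $X_0$ has positive probability. Messages, requests and local randomness are independent.

Privacy is ON for $t\le0$ and OFF for $t\ge1$. Other modes are treated in Appendix~\ref{app:mode}. While privacy is ON, the user downloads all $N$ messages, as in \cite{NYE,Chor}. For $t\ge1$, the query $Q_t$ takes finitely many values and is computed from the requests up to time $t$ and the local randomness. The answer has $\ell(Q_t)$ bits and is computed from $Q_t$ and the current messages. The user must decode $W_{X_t,t}$ with zero error.

We write $\Prob_u$ and $\E_u$ for conditioning on $X_0=u$. Also, $[i:j]=\{i,\dots,j\}$, $x^+=\max\{x,0\}$, and $\one$ is the all-one column vector. Matrix inequalities are entrywise. A channel is a stochastic matrix with rows indexed by $\cN$.

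\begin{definition}
A \emph{privacy class} $\cP$ is a nonempty set of channels that is closed under post-processing and under entrywise limits. A scheme is \emph{$\cP$-private} if the channel from $X_0$ to $Q_{[1:t]}$ is in $\cP$ for every $t$.
\end{definition}

A bound on mutual information or on maximal leakage defines a privacy class. Our main example is \emph{$(\eps,\delta)$-privacy}, where $\eps\ge0$ and $0\le\delta<1$. Throughout, $\gamma=e^\eps$. A channel $K$ is $(\eps,\delta)$-private if $K(u,\cE)\le\gamma K(v,\cE)+\delta$ for all $u,v$ and all output sets $\cE$. Equivalently,
\begin{equation}
\label{eq:dp}
\sum_y\bigl(K(u,y)-\gamma K(v,y)\bigr)^+\le\delta\quad\text{for all }u\ne v.
\end{equation}

It is enough to protect $X_0$. Given $X_0$, the earlier requests are independent of the later ones, so the user can replace the earlier requests by a copy simulated from $X_0$. The queries then depend on the private past only through $X_0$. In particular, $\eps=\delta=0$ is the problem of \cite{NYE}.

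As in \cite{NYE,YNE-IT}, queries may be taken to be sets. Let $\mathcal D(q)$ be the set of $x$ with $\Prob(Q_t=q,X_t=x)>0$. By zero-error decoding, the answer to $q$ determines $W_{x,t}$ for every $x\in\mathcal D(q)$. Hence $\ell(q)\ge L|\mathcal D(q)|$. Requesting the messages in $\mathcal D(Q_t)$ therefore costs no more, and it is a post-processing of $Q_t$. From now on,
\[
X_t\in Q_t\subseteq\cN,\qquad\ell(Q_t)=L|Q_t|.
\]

\begin{definition}
The \emph{overhead} of a scheme is $h_t(u)=\E_u|Q_t|-1$. A tuple $(R_t:t\ge1)$ with $0<R_t\le1$ is \emph{achievable} if some private scheme has $R_t\le1/(1+h_t(u))$ for all $t$ and $u$. The \emph{total overhead} is $C=\sum_{t\ge0}\max_uh_t(u)$, where $h_0(u)=N-1$. Its infimum over private schemes is $C^*$.
\end{definition}

Thus the rate is guaranteed for every value of the private request. Under perfect privacy $h_t(u)$ does not depend on $u$, and this is the rate of \cite{NYE}. Under $(\eps,\delta)$-privacy, if $M$ is invariant under permutations of $\cN$, averaging over a uniform $X_0$ gives the same region. Indeed, running a scheme under a random relabeling equalizes the $h_t(u)$ and preserves \eqref{eq:dp}.

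\section{Main Results}

\subsection{Two Sources}

Let $\cN=\{A,B\}$, write $AB$ for the query $\cN$, and let
\[
M=\begin{bmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{bmatrix},\qquad\lambda=|1-\alpha-\beta|.
\]

\begin{theorem}
\label{thm:main}
Let $N=2$, let $\cP$ be a privacy class, and let $\bar h_t\in\mathbb R^2$ for $t\ge1$. A $\cP$-private scheme with $h_t\le\bar h_t$ for all $t\ge1$ exists if and only if there are $2\times2$ matrices $J_0=I,J_1,J_2,\dots$ such that, for all $t\ge1$,
\begin{gather}
J_t\ge0,\qquad Z_t:=J_{t-1}M-J_t\ge0,\label{eq:flow}\\
J_t\one\le\bar h_t,\label{eq:cost}\\
\bigl[\,Z_1\mid Z_2\mid\cdots\mid Z_t\mid J_t\one\,\bigr]\in\cP.\label{eq:leak}
\end{gather}
\end{theorem}

The rate region is obtained with $\bar h_t=(1/R_t-1)\one$. Since the two overheads are tracked separately, the theorem also determines the average rates for any law of $X_0$.

If only the first $T$ rates are prescribed, we may take $Z_t=0$ for $t>T$. It then suffices to check \eqref{eq:leak} at $t=T$, because the earlier channels arise by merging columns. For $(\eps,\delta)$-privacy this is a linear program with $O(T)$ variables and constraints. The next theorem solves it in two cases.

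Given a rate tuple and a number $\kappa\ge0$, put $m_0=d_0=1$ and
\begin{equation}
\label{eq:recursion}
\begin{aligned}
m_t&=\min\{m_{t-1},\,1/R_t-1\},\\
\eta_t&=(\lambda d_{t-1}-\kappa m_{t-1}-m_t)^+,\\
d_t&=\lambda d_{t-1}-\kappa m_{t-1}-\eta_t.
\end{aligned}
\end{equation}
Note that $d_t\le m_t$, with equality if $\eta_t>0$. Let $\Delta_\kappa=\sum_{t\ge1}\eta_t$. The number $\eta_t$ will be the part of $\delta$ spent at time $t$.

\begin{theorem}
\label{thm:closed}
Consider $N=2$ and $(\eps,\delta)$-privacy, and let
\[
\kappa=(e^\eps-1)\min\{\alpha,\beta,1-\alpha,1-\beta\}.
\]
If $\alpha=\beta$ or $\eps=0$, a rate tuple is achievable if and only if $\Delta_\kappa\le\delta$.

For all $\alpha,\beta,\eps$, the condition $\Delta_\kappa\le\delta$ is sufficient. If $0<\alpha+\beta\le1$, the condition $\Delta_{\kappa'}\le\delta$ is necessary, where $\kappa'=2(e^\eps-1)\alpha\beta/(\alpha+\beta)\le2\kappa$.
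\end{theorem}

For $\delta=0$, the condition $\Delta_\kappa\le\delta$ reads
\begin{equation}
\label{eq:pure}
m_t+\kappa\sum_{i=0}^{t-1}\lambda^{t-1-i}m_i\ge\lambda^t\quad\text{for all }t\ge1.
\end{equation}
If also $\eps=0$, then $\kappa=0$ and we recover \eqref{eq:known} for all $\alpha$ and $\beta$. In Section~\ref{sec:example}, $\lambda=0.6$ and $\kappa=0.2$, so the first two inequalities are $m_1\ge0.4$ and $m_2+0.2m_1\ge0.24$.

\begin{corollary}
Let $N=2$, and let $\alpha=\beta$ or $\eps=0$. If $0<\kappa+\delta<\lambda<1$, no $(\eps,\delta)$-private scheme maximizes both $R_1$ and $R_2$.
\end{corollary}
\begin{proof}
The least feasible $m_1$ is $\lambda-\kappa-\delta$. It gives $\eta_1=\delta$ and $d_1=m_1$, which forces $m_2\ge(\lambda-\kappa)(\lambda-\kappa-\delta)>0$. The choice $m_1=1$ permits $m_t=(\lambda(\lambda-\kappa)-\kappa-\delta)^+$ for all $t\ge2$. This is smaller, because $(\kappa+\delta)(1-\lambda+\kappa)>0$.
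\end{proof}

For the total overhead, the form of the optimal scheme does not depend on how leakage is measured.

\begin{theorem}
\label{thm:total}
Let $N=2$ and $0<\alpha+\beta\le1$. For every privacy class $\cP$, $C^*$ is attained and equals the least $c\in[1,1/(\alpha+\beta)]$ such that
\[
K_c:=\begin{bmatrix}1-c\alpha&c\alpha\\ c\beta&1-c\beta\end{bmatrix}\in\cP.
\]
\end{theorem}

Applying \eqref{eq:dp} to $K_c$ gives, for $(\eps,\delta)$-privacy,
\[
C^*=\max\left\{1,\ \frac{1-\delta}{e^\eps\min\{\alpha,\beta\}+\max\{\alpha,\beta\}}\right\}.
\]
For $0<\alpha=\beta\le1/2$, a uniform $X_0$, and a mutual information budget of $I_0\in[0,1]$ bits, we get $C^*=\max\{1,H_2^{-1}(1-I_0)/\alpha\}$. Here $H_2$ is the binary entropy on $[0,1/2]$.

\subsection{More Sources}

For $0<a\le1$, let $M_a=(1-a)I+\frac aN\one\one^{\mathsf T}$. This symmetric chain resets to a uniform source with probability $a$ and otherwise stays in place. For this chain,
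\[
p_t:=\Prob_u(X_t=u)=\tfrac1N+\bigl(1-\tfrac1N\bigr)(1-a)^t.
\]
Let $\varphi(k)=\gamma k/(\gamma k+N-k)$. Define $\psi$ on $(-\infty,1]$ to be zero up to $\varphi(1)$ and to interpolate linearly between the points $(\varphi(k),k-1)$, $k\in[1:N]$. Since $\varphi$ is increasing and concave, $\psi$ is nondecreasing and convex.

\begin{theorem}
\label{thm:single}
Let $M=M_a$ and fix $t\ge1$. Under $(\eps,\delta)$-privacy, the largest achievable $R_t$ is $1/(1+h_t^*)$, where
\[
h_t^*=(1-\delta)\,\psi\!\left(\frac{p_t-\delta}{1-\delta}\right).
\]
\end{theorem}

\begin{theorem}
\label{thm:sqrt}
Let $0<a\le b\le1$, and suppose that all off-diagonal entries of $M$ lie in $[a/N,b/N]$. Put
\[
G=\min\{Ne^{-\eps/2},\,N^2e^{-\eps}\}.
\]
Under $(\eps,\delta)$-privacy with $\delta\le1/2$,
\[
\max\left\{N-1,\ \frac{G}{300\,b}\right\}\le C^*\le N-1+\frac{2G}{a}.
\]
\end{theorem}

For $M_a$ this gives $C^*=\Theta(N+G/a)$ with universal constants. Thus, for slowly changing requests, the total overhead falls only as $e^{-\eps/2}$ until $e^\eps$ reaches $N^2$.

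Under perfect privacy, downloading everything until the first reset attains $h_t^*=(N-1)(1-a)^t$ at all times at once, as in the stopping schemes of \cite{YLPE}. With leakage, the single-time optima can be far from jointly achievable.

\begin{corollary}
\label{cor:gap}
If $M=M_a$, $a\le N^{-2}$, $e^\eps=N^2$ and $\delta=0$, then
\[
C^*\ge\frac{N}{300(1+16\ln N)}\Bigl(N-1+\sum_{t\ge1}h_t^*\Bigr).
\]
\end{corollary}

Sections~\ref{sec:two} and~\ref{sec:many} contain the schemes. The converses and the proof of Corollary~\ref{cor:gap} are in the appendices.

\section{Achievability of Theorems \ref{thm:main}--\ref{thm:total}}
\label{sec:two}

\subsection{ON-OFF Privacy Scheme}

Let $J_t$ and $Z_t$ satisfy \eqref{eq:flow}--\eqref{eq:leak}. At time $t\ge1$, with $(X_0,X_t)=(u,x)$, the user acts as follows.
\begin{enumerate}
\item If an earlier query was a singleton, send $\{x\}$.
\item Otherwise, send $\{x\}$ with probability
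\[
\frac{Z_t(u,x)}{(J_{t-1}M)(u,x)},
\]
where $0/0=0$, and send $AB$ with the remaining probability.
\end{enumerate}
Let $\tau$ be the time of the first singleton. The event $\{\tau>t-1\}$ depends only on $X_{[0:t-1]}$ and the local randomness. The Markov property and induction on $t$ therefore give
\begin{equation}
\label{eq:meaning}
\begin{aligned}
\Prob_u(\tau>t,X_t=x)&=J_t(u,x),\\
\Prob_u(\tau=t,X_t=x)&=Z_t(u,x).
\end{aligned}
\end{equation}

\subsection{Privacy}

By \eqref{eq:meaning}, the channel in \eqref{eq:leak} reports $(\tau,X_\tau)$ if $\tau\le t$, and reports only ``$\tau>t$'' otherwise. From this output one can generate $Q_{[1:t]}$ without knowing $X_0$. The queries before $\tau$ are $AB$, and the later ones follow the chain $M$ started at $X_\tau$. Since $\cP$ is closed under post-processing, the scheme is $\cP$-private.

\subsection{Rate}

The overhead is $h_t(u)=\Prob_u(\tau>t)=(J_t\one)(u)\le\bar h_t(u)$. This proves the achievability of Theorem~\ref{thm:main}. For the other two theorems it remains to choose the matrices.

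\emph{Matrices for Theorem~\ref{thm:closed}.}
Let $\Pi$ be the identity if $\alpha+\beta\le1$, and the permutation matrix exchanging $A$ and $B$ otherwise. Then
\begin{equation}
\label{eq:split}
M=\lambda\Pi+(1-\lambda)\one\nu
\end{equation}
for a probability row vector $\nu$. Here $(1-\lambda)\nu$ is $(\beta,\alpha)$ in the first case and $(1-\alpha,1-\beta)$ in the second. If $\lambda=1$, any $\nu$ will do. Let $\nu_{\min}$ be the smaller entry of $\nu$, and let $\omega=(\gamma-1)\nu_{\min}$. Then $\kappa=(1-\lambda)\omega$. Define
\[
D_t=\frac{(d_t+\omega m_t)^+}{1+\omega},
\]
and put $e_t=\lambda D_{t-1}-D_t$ and $r_t=m_{t-1}-m_t$. We have $D_0=1$ and $0\le D_t\le m_t$.

\begin{claim}
\label{claim:e}
For $t\ge1$, $0\le e_t\le r_t$ and $e_t-\omega(r_t-e_t)\le\eta_t$.
\end{claim}
\begin{proof}
By \eqref{eq:recursion},
\[
d_t+\omega m_t=\lambda(d_{t-1}+\omega m_{t-1})-(\omega r_t+\eta_t).
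\]
The map $x\mapsto x^+$ is nondecreasing and $1$-Lipschitz, so
\[
0\le(1+\omega)e_t\le\omega r_t+\eta_t.
\]
It only remains to show $e_t\le r_t$ when $\eta_t>0$. In that case $d_t=m_t$, so $D_t=m_t$ and $e_t\le m_{t-1}-m_t$.
\end{proof}

We construct matrices of the form
\[
J_t=D_t\Pi^t+(m_t-D_t)\one\nu_t,
\]
where $\nu_t$ is a probability vector with both entries at least $\nu_{\min}$. Start with $\nu_0=\nu$. By \eqref{eq:split},
\begin{multline*}
J_{t-1}M=\lambda D_{t-1}\Pi^t+\one\bigl[(1-\lambda)m_{t-1}\nu\\
+\lambda(m_{t-1}-D_{t-1})\nu_{t-1}\Pi\bigr].
\end{multline*}
The bracket equals $(m_{t-1}-\lambda D_{t-1})\nu_t$ for a convex combination $\nu_t$ of $\nu$ and $\nu_{t-1}\Pi$. This defines $\nu_t$ with the required property, and
\[
Z_t=e_t\Pi^t+(r_t-e_t)\one\nu_t\ge0.
\]

Let $u\ne v$. The difference $Z_t(u,x)-\gamma Z_t(v,x)$ can be positive only in the column with $\Pi^t(u,x)=1$. There it is at most $e_t-\omega(r_t-e_t)$, and hence at most $\eta_t$ by Claim~\ref{claim:e}. The column $J_t\one=m_t\one$ contributes nothing to \eqref{eq:dp}. So \eqref{eq:leak} holds whenever $\Delta_\kappa\le\delta$. Finally, \eqref{eq:cost} holds because $m_t\le1/R_t-1$.

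\emph{Matrices for Theorem~\ref{thm:total}.}
The matrix $K_{1/(\alpha+\beta)}$ has equal rows, so it belongs to every privacy class. Since $\cP$ is closed under limits, the least admissible $c$ exists. We have $M=(1-1/c)I+K_c/c$. Take
\[
J_t=(1-1/c)^tI,\qquad Z_t=\tfrac1c(1-1/c)^{t-1}K_c.
\]
The channel in \eqref{eq:leak} is obtained from $K_c$ by attaching an independent geometric time, and erasing the result if that time exceeds $t$. It is therefore in $\cP$. The total overhead is $\sum_{t\ge0}(1-1/c)^t=c$.

\section{Achievability of Theorems \ref{thm:single} and \ref{thm:sqrt}}
\label{sec:many}

We describe these schemes by generating the requests together with the queries and some auxiliary variables. In each description, $X_t$ has law $M(X_{t-1},\cdot)$ given everything generated before time $t$. The user can therefore run the scheme causally, by drawing the other variables of time $t$ from their conditional law given $X_t$ and the past.

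\begin{lemma}
\label{lem:subset}
For $s\in[1/N,1]$ there is a channel from $U\in\cN$ to a pair $(X,Q)$, with $X\in Q\subseteq\cN$, such that:
\begin{enumerate}
\item $X=U$ with probability $s$, and otherwise $X$ is uniform on the other sources;
\item the channel from $U$ to $Q$ is $(\eps,0)$-private;
\item $\E|Q|-1=\psi(s)$ for every input, and $|Q|\le k$ for every $k\in[1:N]$ with $s\le\varphi(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s\le\varphi(1)$, draw $X$ as in 1) and let $Q=\{X\}$. The largest likelihood ratio is $s(N-1)/(1-s)\le\gamma$.

Otherwise $\varphi(j)<s\le\varphi(j+1)$ for some $j$. Draw a size $n\in\{j,j+1\}$, independently of $U$, with $\E\varphi(n)=s$. Draw an $n$-subset $Q$ with weight $\gamma$ if it contains $U$ and weight $1$ if it does not \cite{Wang,YB}. This gives 2) and 3), and $\Prob(U\in Q\mid n)=\varphi(n)$. Set $X=U$ if $U\in Q$, and otherwise take $X$ uniform on $Q$. Symmetry gives 1).
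\end{proof}

\subsection{Scheme for Theorem~\ref{thm:single}}

The user downloads everything at all times other than $t$. If $p_t\le\delta+(1-\delta)\varphi(1)$, let $Q_t=\{X_t\}$. The left side of \eqref{eq:dp} is then $(p_t-\gamma(1-p_t)/(N-1))^+\le\delta$.

Otherwise, with probability $\delta$ let $X_t=X_0$ and $Q_t=\{X_0\}$. With probability $1-\delta$, apply Lemma~\ref{lem:subset} to $X_0$ with $s=(p_t-\delta)/(1-\delta)$. The pair $(X_0,X_t)$ has the correct law, so the user can draw $Q_t$ from its conditional law given this pair. The query is $(\eps,\delta)$-private and its overhead is $h_t^*$.

\subsection{Scheme for Theorem~\ref{thm:sqrt}}

Since $b\le1$, the diagonal entries of $M$ are also at least $a/N$. Hence
\[
M=(1-a)M'+\tfrac aN\one\one^{\mathsf T}=M'M_a
\]
for a stochastic matrix $M'$. Put
\begin{gather*}
k=\lceil N/\sqrt\gamma\,\rceil,\qquad\zeta=a(N-1)/N,\\
s=\min\{\varphi(k),1-\zeta\},\qquad\rho=\zeta/(1-s).
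\end{gather*}
Then $1/N\le s<1$ and $0<\rho\le1$. The scheme has two phases.

In the first phase, draw $V_t\sim M'(X_{t-1},\cdot)$ and toss an independent coin. With probability $1-\rho$, set $X_t=V_t$ and $Q_t=\cN$. With probability $\rho$, obtain $(X_t,Q_t)$ by applying Lemma~\ref{lem:subset} to $V_t$, and end the phase. Call this time $\tau$. Since $\rho(1-s)=\zeta$, the step from $V_t$ to $X_t$ follows $M_a$, as required.

In the second phase, reset with probability $a$: draw $X_t$ uniformly and set $Q_t=\{X_t\}$. Otherwise, draw a fresh random map $\Gamma_t$ with $\Gamma_t(x)\sim M'(x,\cdot)$ for each $x$, and set $X_t=\Gamma_t(X_{t-1})$ and $Q_t=\Gamma_t(Q_{t-1})$.

\emph{Privacy.} The time $\tau$ is independent of $X_0$. Given $\tau$, the query $Q_\tau$ is the output of an $(\eps,0)$-private channel with input $V_\tau$. The later queries are functions of $Q_\tau$ and independent randomness. So the scheme is $(\eps,0)$-private.

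\emph{Rate.} Let $\tau'$ be the time of the first reset. Then $|Q_t|=N$ for $t<\tau$, $|Q_t|\le k$ for $\tau\le t<\tau'$, and $|Q_t|=1$ afterwards. The pair $(\tau,\tau')$ is independent of $X_0$. Therefore
\[
C\le\frac{N-1}{\rho}+\frac{k-1}{a}\le N-1+\frac{N(1-\varphi(k))+k-1}{a}.
\]
By the choice of $k$, we have $k-1\le G$ and $N(1-\varphi(k))\le N^2/(\gamma k)\le G$. This proves the upper bound.

\appendices

\section{Converse of Theorem~\ref{thm:main}}

Take any $\cP$-private scheme with $h_t\le\bar h_t$. Let $\tau$ be the time of its first singleton query, and define $J_t$ and $Z_t$ by \eqref{eq:meaning}. The scheme is causal, so
\[
\Prob_u(\tau>t-1,X_t=x)=(J_{t-1}M)(u,x).
\]
This gives \eqref{eq:flow}. On $\{\tau>t\}$ we have $Q_t=AB$, which gives \eqref{eq:cost}. Finally, $Q_\tau=\{X_\tau\}$. Thus $Q_{[1:t]}$ determines whether $\tau\le t$ and, if so, the pair $(\tau,X_\tau)$. The channel in \eqref{eq:leak} is therefore a post-processing of the queries, and lies in $\cP$. \hfill$\square$

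In the next two appendices we use these matrices and write $\mu_t(u)=(J_t\one)(u)$. If $\alpha+\beta\le1$, then
\begin{equation}
\label{eq:step}
\begin{aligned}
(J_tM)(u,A)&=\lambda J_t(u,A)+\beta\mu_t(u),\\
(J_tM)(u,B)&=\lambda J_t(u,B)+\alpha\mu_t(u).
\end{aligned}
\end{equation}

\section{Converse of Theorem~\ref{thm:closed}}

Let the rate tuple be achievable. The sequence $\mu_t(u)$ is nonincreasing and starts at $1$. Together with \eqref{eq:cost}, this gives $\mu_t(u)\le m_t$.

\subsection{The Case $0<\alpha+\beta\le1$}

For $\{u,v\}=\{A,B\}$, put
\begin{align*}
y_t^u&=J_t(u,u)-\gamma J_t(v,u),\\
\delta_t^u&=\bigl(Z_t(u,u)-\gamma Z_t(v,u)\bigr)^+.
\end{align*}
Then $y_0^u=1$ and $y_t^u\le m_t$. By \eqref{eq:dp} and \eqref{eq:leak}, $\sum_t\delta_t^u\le\delta$. By \eqref{eq:step},
\begin{align*}
y_t^A&\ge\lambda y_{t-1}^A+\beta\bigl(\mu_{t-1}(A)-\gamma\mu_{t-1}(B)\bigr)-\delta_t^A,\\
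y_t^B&\ge\lambda y_{t-1}^B+\alpha\bigl(\mu_{t-1}(B)-\gamma\mu_{t-1}(A)\bigr)-\delta_t^B.
\end{align*}
Let $y_t$ and $\delta_t$ be the averages over $u$, with weight $\alpha/(\alpha+\beta)$ on $A$ and $\beta/(\alpha+\beta)$ on $B$. The middle terms average to $-\kappa'(\mu_{t-1}(A)+\mu_{t-1}(B))/2$. Hence
\begin{equation}
\label{eq:potential}
m_t\ge y_t\ge\lambda y_{t-1}-\kappa'm_{t-1}-\delta_t,\qquad\sum_t\delta_t\le\delta.
\end{equation}

Run \eqref{eq:recursion} with $\kappa'$, and let $S_t=\sum_{i=1}^t(\delta_i-\eta_i)$. We show by induction that $S_t\ge(d_t-y_t)^+$. This is true at $t=0$. By \eqref{eq:potential} and the induction hypothesis,
\[
d_t-y_t\le\lambda(d_{t-1}-y_{t-1})+\delta_t-\eta_t\le S_t.
\]
If $\eta_t=0$, then $S_t\ge S_{t-1}\ge0$. If $\eta_t>0$, then $d_t=m_t\ge y_t$, so again $S_t\ge0$. This completes the induction. As $S_t\ge0$ for all $t$, we obtain $\Delta_{\kappa'}\le\delta$.

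\subsection{The Case $\alpha=\beta$}

If $0<\alpha\le1/2$, then $\kappa'=\kappa$ and the previous case applies. If $\alpha=0$, the same proof works with equal weights and $\kappa'=0$. If $\alpha>1/2$, exchange the names of the sources at odd times. This replaces $\alpha$ by $1-\alpha$, and leaves $\lambda$, $\kappa$, the leakage and the rates unchanged.

\subsection{The Case $\eps=0$}

Here $\kappa=0$, and $\alpha,\beta$ are arbitrary. Fix $T$, and let $t_1<\dots<t_k$ be the times in $[1:T]$ with $\eta_t>0$. Put $t_0=0$ and $n_i=t_i-t_{i-1}$. Then $d_{t_i}=m_{t_i}$ for all $i\ge0$, so
\begin{equation}
\label{eq:checkpoints}
\eta_{t_i}=\lambda^{n_i}m_{t_{i-1}}-m_{t_i}.
\end{equation}

Define the row vectors $w_t=(1,-1)J_t$ and $z_t=(1,-1)Z_t$. Adding the two inequalities \eqref{eq:dp} gives $\sum_t\|z_t\|_1\le2\delta$. Since $\mu_t(u)\le m_t$, every column vector $f$ with $\min f\le0\le\max f$ satisfies
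\begin{equation}
\label{eq:osc}
w_tf\le m_t(\max f-\min f).
\end{equation}

Let $g_i=\Pi^{t_i}(\frac12,-\frac12)^{\mathsf T}$. By \eqref{eq:split} and induction, $M^n=\lambda^n\Pi^n+(1-\lambda^n)\one\nu'$ for a probability vector $\nu'$ depending on $n$. Hence
\[
f_i:=g_{i-1}-M^{n_i}g_i=(1-\lambda^{n_i})(g_{i-1}-c_i\one)
\]
with $|c_i|\le1/2$. So \eqref{eq:osc} applies to $f_i$, and $\max f_i-\min f_i=1-\lambda^{n_i}$. By \eqref{eq:flow},
\[
w_{t_{i-1}}M^{n_i}-w_{t_i}=\sum_{t=t_{i-1}+1}^{t_i}z_tM^{t_i-t}.
\]
The entries of $M^{t_i-t}g_i$ lie in $[-\frac12,\frac12]$. Therefore
\begin{align*}
\delta&\ge\sum_{i=1}^k\bigl(w_{t_{i-1}}M^{n_i}-w_{t_i}\bigr)g_i\\
&=w_0g_0-w_{t_k}g_k-\sum_{i=1}^kw_{t_{i-1}}f_i\\
&\overset{(a)}{\ge}1-m_{t_k}-\sum_{i=1}^k(1-\lambda^{n_i})m_{t_{i-1}}
\overset{(b)}{=}\sum_{t=1}^T\eta_t,
\end{align*}
where (a) uses $w_0g_0=1$ and \eqref{eq:osc}, and (b) uses $m_0=1$ and \eqref{eq:checkpoints}. Letting $T\to\infty$ completes the proof. \hfill$\square$

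\section{Converse of Theorem~\ref{thm:total}}

Consider a $\cP$-private scheme with total overhead $c$. Then $c\ge1$, and we may assume $c<1/(\alpha+\beta)$. We show that $K_c\in\cP$.

We have $\sum_{t\ge0}\mu_t(u)\le c$, so $\mu_t(u)\to0$. Merging columns in \eqref{eq:leak} and passing to the limit shows that $K=\sum_{t\ge1}Z_t$ is in $\cP$. By \eqref{eq:step},
\[
Z_t(A,B)\le J_{t-1}(A,B)-J_t(A,B)+\alpha\mu_{t-1}(A).
\]
Summing over $t$ gives $K(A,B)\le c\alpha$. In the same way, $K(B,A)\le c\beta$.

Identify a $2\times2$ channel with its pair of off-diagonal entries. The post-processings of $K$ form a convex set. This set contains the point $K$, and it contains the constant channels, which fill the segment from $(1,0)$ to $(0,1)$. It therefore contains every point that is coordinatewise at least $K$ and has coordinate sum at most $1$. The point $(c\alpha,c\beta)$ is of this kind, so $K_c\in\cP$. \hfill$\square$

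\section{Converse of Theorem~\ref{thm:single}}

In this appendix and the next, $\Prob$ and $\E$ denote the averages of $\Prob_u$ and $\E_u$ over a uniform $u$. For $k\in[1:N]$, let
\begin{align*}
i_k&=\Prob(|Q_t|=k,\ X_0\in Q_t),\\
o_k&=\Prob(|Q_t|=k,\ X_0\notin Q_t).
\end{align*}
Since $X_t\in Q_t$, we have $\sum_ki_k\ge p_t$. For $k<N$, let
\[
x_k=\Bigl(i_k-\frac{\gamma k}{N-k}\,o_k\Bigr)^+.
\]
Let $\cE_{uv}$ be the event that $u\in Q_t$, $v\notin Q_t$ and $x_{|Q_t|}>0$. Average the inequality $\Prob_u(\cE_{uv})-\gamma\Prob_v(\cE_{uv})\le\delta$ over the ordered pairs $u\ne v$. Each size $k$ with $x_k>0$ contributes $(i_k(N-k)-\gamma ko_k)/(N-1)$. Thus
\[
\delta':=\sum_{k<N}\frac{N-k}{N-1}\,x_k\le\delta.
\]

Define nonnegative weights by $y_k=i_k+o_k-x_k$ for $k<N$, and
\[
y_N=i_N+\sum_{k<N}\frac{k-1}{N-1}\,x_k.
\]
Then $\sum_ky_k=1-\delta'$ and $\sum_k(k-1)y_k=\E|Q_t|-1$. For $k<N$, the definition of $x_k$ gives $i_k-x_k\le\varphi(k)y_k$. Since $\varphi(N)=1$, it follows that $\sum_k\varphi(k)y_k\ge p_t-\delta'$. Now $k-1=\psi(\varphi(k))$, so Jensen's inequality gives
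\[
\E|Q_t|-1\ge(1-\delta')\,\psi\!\left(\frac{p_t-\delta'}{1-\delta'}\right)\ge h_t^*.
\]
The last step holds because both factors are nonnegative and nonincreasing in $\delta'$. \hfill$\square$

\section{Converse of Theorem~\ref{thm:sqrt}}

The proof combines two queries. An early query rules out $v$ with few errors, and a short query singles out $u$.

Consider a private scheme with total overhead $C<\infty$. We have $C\ge h_0=N-1$. Put $x=bC$. For every real $n>0$, some integer $t\in[0,n]$ has $\E|Q_t|-1\le C/n$. Also,
\[
\Prob(X_0\notin Q_t)\le\Prob(X_t\ne X_0)\le tb(N-1)/N.
\]
Taking $n=8C/(N-1)$ and $n=1/(8b)$, we find times $t_0$ and $t_1$ with
\begin{align*}
\E|Q_{t_0}|-1&\le(N-1)/8,&\Prob(X_0\notin Q_{t_0})&\le8x/N,\\
\E|Q_{t_1}|-1&\le8x,&\Prob(X_0\notin Q_{t_1})&\le1/8.
\end{align*}
Let $k=1+64x$. By Markov's inequality, $\Prob(|Q_{t_1}|>k)\le1/8$. Define
\[
\cE_{uv}=\{v\notin Q_{t_0},\ u\in Q_{t_1},\ |Q_{t_1}|\le k\},
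\]
and let $\xi=8x/(N(N-1))$. All averages below are over the ordered pairs $u\ne v$.

The average of $\Prob_u(v\in Q_{t_0})$ is $\E|Q_{t_0}\setminus\{X_0\}|/(N-1)$, which is at most $1/8+\xi$. By a union bound, the average of $\Prob_u(\cE_{uv})$ is at least $5/8-\xi$.

Under $\Prob_v$, the event $\cE_{uv}$ requires $X_0\notin Q_{t_0}$, and it holds for at most $k$ values of $u$ at once. So the average of $\Prob_v(\cE_{uv})$ is at most $k\xi$.

Privacy with $\delta\le1/2$ now gives
\[
\frac18\le\xi(1+\gamma k)\le\frac{16\gamma x(2+64x)}{N^2},
\]
that is, $N^2/\gamma\le256x+8192x^2$. Both $G$ and $G^2$ are at most $N^2/\gamma$. If $x\le G/300$, the right side would be less than $0.95N^2/\gamma$. Hence $x>G/300$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:gap}}

Fix $t$ and put $\sigma=(1-a)^t$. The real solution of $\varphi(k)=p_t$ is
\[
k=\frac{N\sigma+1-\sigma}{\sigma+(1-\sigma)\bigl(\gamma-\frac{\gamma-1}{N}\bigr)}
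\le\frac23+\frac{2N\sigma}{\sigma+\gamma(1-\sigma)}.
\]
Here we used $\gamma-\frac{\gamma-1}{N}\ge\frac{\gamma+1}{2}\ge\frac32$. If $k\le1$, then $h_t^*=0$. Otherwise $h_t^*\le\lceil k\rceil-1\le k\le3(k-\frac23)$. In both cases,
\[
h_t^*\le\frac{6N\sigma}{\sigma+\gamma(1-\sigma)}.
\]
The right side increases with $\sigma$, and $\sigma\le e^{-at}$. Comparing the sum with an integral,
\[
\sum_{t\ge1}h_t^*\le\frac{6N}{a}\int_0^1\frac{d\sigma}{\sigma+\gamma(1-\sigma)}=\frac{6N\ln\gamma}{a(\gamma-1)}.
\]
For $\gamma=N^2$ this is at most $16\ln N/(aN)$. Also, $N-1\le1/(aN)$. On the other hand $G=1$, so Theorem~\ref{thm:sqrt} gives $C^*\ge1/(300a)$. \hfill$\square$

\section{General Privacy Mode}
\label{app:mode}

The results extend to any fixed sequence of modes that is ON at time $0$, if each OFF interval has its own leakage budget. Assume that all entries of $M$ are positive and that all messages are downloaded at ON times. For an OFF time $t$, let $j$ be the latest ON time before it. Require that, given each possible value $q$ of $Q_{[0:j]}$, the channel from $X_j$ to $Q_{[j+1:t]}$ be in $\cP$. Measure the overhead in the worst case over $(q,X_j)$.

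The rate region is then the product, over the OFF intervals, of the region for the step mode truncated to the length of the interval. For achievability, restart the scheme at each ON time with fresh randomness.

For the converse, fix $q$. Since $Q_j$ is constant and $M$ is positive, every value of $X_j$ remains possible. Given $(q,X_j)$, the later requests follow $M$ and are independent of the rest of the user's history. That history can be treated as local randomness. The conditioned scheme is therefore a $\cP$-private scheme for the step mode, and the converses above apply to it.

\end{document}
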